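# One Facet of the ATS Polytope on O(m) Nodes Whose Liftings Contain All Nontrivial Facets of the STS Polytope on m Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymmetric-to-symmetric (A2S) lifting turns a facet of the asymmetric traveling salesman polytope on $n$ nodes into facets of the symmetric polytope on $2n$ nodes. For every $m\ge5$ we construct a single asymmetric facet, with coefficients $0,1,2$ and $n=O(m)$, such that every facet of the $m$-node symmetric polytope, other than a nonnegativity facet, appears on a fixed set of $m$ nodes in one of its liftings. Here variables may be lifted simultaneously. Sequential lifting alone produces $2^{\Omega(n^2)}$ facets from the same inequality, and computing the one that belongs to a given sequence is NP-hard. We also show that A2S lifting enlarges coefficients by at most a constant factor, in the scale of the original inequality. For inequalities with bounded integer coefficients, the count $2^{\Omega(n^2)}$ is therefore optimal up to the constant in the exponent.

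## 1 Introduction

The traveling salesman problem has a directed version, the ATSP, and an undirected one, the STSP. The polytopes $ATS(V)$ and $STS(V)$ are the convex hulls of the Hamilton cycles, or *tours*, of the complete directed and undirected graphs on $V$. Splitting each node in two, as in Karp's reduction [8], identifies $ATS(V)$ with a face of the symmetric polytope on $2|V|$ nodes.

Balas and Fischetti [2] proposed lifting facets of this face to facets of the whole polytope. Balas, Carr, Fischetti and Simonetti [1] developed the method under the name *A2S lifting*. Their experiments produced three types of symmetric facet from one odd CAT inequality. They also derived two infinite classes, symCAT and symCurtain, from asymmetric inequalities with coefficients in $\{0,1,2\}$.

We ask how much can be obtained from one such inequality. We construct an ATS facet $U_m$ on $n=O(m)$ nodes, with coefficients in $\{0,1,2\}$, and prove the following.

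1. Each facet of the $m$-node STS polytope, other than a nonnegativity facet, is defined by an inequality $bx\ge1$ in which $b$ is the restriction of a simultaneous A2S lifting of $U_m$ to $m$ fixed nodes (Theorem 3).
2. The sequential procedure of [1] yields $2^{\Omega(n^2)}$ facets from $U_m$. Carrying it out for a given sequence is NP-hard (Theorem 4).
3. If an ATS facet has coefficients in $[0,K]$, all its lifting coefficients have absolute value at most $40K$ after normalization (Theorem 5). Hence no facet with bounded integer coefficients has more than $2^{O(n^2)}$ sequential liftings (Theorem 6).

We know of no earlier estimate of the number of A2S liftings beyond the examples in [1, 2] and the trivial bound given by the number of sequences. As for coefficients, [1] gives a lower bound, the cloning coefficient, for the variables fixed at 1. Theorem 5 bounds all coefficients from both sides.

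Several earlier ideas are used or are close to ours. Sequential lifting goes back to Padberg [10], and Zemel [13] described simultaneous liftings as extreme points of a polyhedron. Determining coefficients through tours that use just two lifted edges is the technique of [1]. We also use Fulkerson's blocking polyhedra [5], and a group-valued invariant in the spirit of Gomory [6]. Papadimitriou and Wolfe [11] used non-Hamiltonian graphs to prove hardness results for TSP facets.

Two known universality theorems concern different objects. Billera and Sarangarajan [4] realize every 0/1 polytope as a face of a traveling salesman polytope. Balas and Zemel [3] obtain all facets of positive 0/1 programs by lifting and complementing, with a starting inequality that depends on the target. Here the starting inequality is fixed and has linear size. By contrast, a nontrivial STS facet lifts to just one facet of the graphical relaxation [9, 12].

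Section 2 sets up A2S lifting. Section 3 introduces a new class of ATS facets, the switch inequalities. Section 4 selects $U_m$ from this class and studies its liftings. Section 5 gives the upper bounds.

## 2 Lifting from the ATSP to the STSP

Let $|V|=n\ge5$. We use the notation of [1]. Each $i\in V$ has copies $i^+\in V^+$ and $i^-\in V^-$. The edges inside $V^+$ form $E^+$, those inside $V^-$ form $E^-$, and the *twin edges* $\{i^+,i^-\}$ form $E^0$. Each remaining edge $\{i^+,j^-\}$ is identified with the arc $(i,j)$. For $e=\{i^+,j^+\}$ write $\bar e=\{i^-,j^-\}$.

Put $J=E^+\cup E^-\cup E^0$, so that $|J|=n^2$. For an edge vector $y$, define $z\in\mathbf R^J$ by
$$z_e=y_e\quad(e\in E^+\cup E^-),\qquad z_e=1-y_e\quad(e\in E^0).$$
For a tour $H$ on $V^+\cup V^-$, let $Z(H)$ be the support of its vector $z$, and let $A(H)$ be its set of arcs. The tours with $Z(H)=\emptyset$ correspond to the directed tours on $V$. Thus the face $F=\{z=0\}$ is a copy of $ATS(V)$.

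Recall that $ATS(V)$ has dimension $n^2-3n+1$, that $STS(V^+\cup V^-)$ has dimension $2n^2-3n$, and that both affine hulls are given by the degree equations [7].

Let $cx\ge c_0$ define a facet of $ATS(V)$. An *A2S lifting* of it is a vector $w\in\mathbf R^J$ for which
$$\sum_{i\ne j}c_{ij}\,y_{i^+j^-}+wz\ \ge\ c_0 \tag{1}$$
is valid and facet-defining for $STS(V^+\cup V^-)$.

Every tour satisfies $z(E^+)=z(E^-)$. So we may *shift* $w$, adding a constant on $E^+$ and subtracting it on $E^-$, without changing the facet. Adding a constant to all $c_{ij}$, and adjusting $c_0$, does not change the facets obtained either, since all tours have $2n$ edges.

**Lemma 1** *A valid inequality (1) defines a facet if and only if the vectors $z$ of its tight tours have rank $n^2-1$. Two liftings define the same facet if and only if they differ by a shift.*

**Proof:** The map $y\mapsto z$ sends the affine hull of the tight tours onto the span of their vectors $z$. Its fiber over $0$ is the affine hull of the given facet of $F$, which has dimension $n^2-3n$. Comparing dimensions gives the first claim. If two liftings have the same tight tours, their difference is orthogonal to a space of dimension $n^2-1$, and so is a shift. □

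Suppose an oriented tour contains disjoint edges $pp'$ and $qq'$, where $p'$ follows $p$ and $q'$ follows $q$. The *2-interchange* that replaces them by $pq$ and $p'q'$ gives another tour.

In particular, let a directed tour $T$ contain $(i,k)$ and $(j,l)$. The 2-interchange on these arcs gives a tour $H$ with $Z(H)=\{\{i^+,j^+\},\{k^-,l^-\}\}$, and $A(H)$ consists of the other arcs of $T$. We call this *crossing* the two arcs.

**Lemma 2** *Each of the following sets equals $Z(H)$ for some tour $H$:*

- *(a) $\{e,f\}$, where $e\in E^+$, $f\in E^-$ and $f\ne\bar e$;*
- *(b) $\{e\}$, where $e\in E^0$;*
- *(c) $\{e,\bar e,\{s^+,s^-\}\}$, where $e=\{s^+,t^+\}$.*

*If $0\le c\le K$, then $H$ can be chosen with $c(A(H))-c_0$ at most $6K$, $2K$ and $K$, respectively.*

**Proof:** Let $T$ be a tight directed tour.

(a) Write $e=\{i^+,j^+\}$ and $f=\{k^-,l^-\}$ with $i\ne k$ and $j\ne l$. Since $f\ne\bar e$, the arcs $(i,k)$ and $(j,l)$ form one path or two disjoint paths. Deleting their nodes from $T$ leaves at most four paths. Join all these paths into a directed tour with at most six new arcs, and cross $(i,k)$ and $(j,l)$.

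(b) Apply a 2-interchange to $e$ and an arc of $T$ disjoint from it.

(c) Shortcut $t$ in $T$, and replace the edge $\{s^-,s^+\}$ by the path $s^-,t^-,t^+,s^+$. □

### 2.1 Sequential liftings

A *lifting sequence* is an ordering of $J$. The first edge from $E^+\cup E^-$ receives coefficient $0$, which fixes the shift. Every other edge $e$ receives
$$w_e=\max_H\ \{c_0-c(A(H))-w(Z(H)\setminus\{e\})\}. \tag{2}$$
The maximum is over tours for which $Z(H)$ consists of $e$ and earlier edges. As in [1], we consider only sequences for which such tours exist.

Each step (2) preserves validity and adds an independent tight vector $z$. The result is therefore an A2S lifting, which we call *sequential*. It is integral when $c$ is. The sequences used in [1] put $E^0$ last.

The same argument, with Lemma 2 supplying the tours, proves the following.

**Lemma 3** *Let $J'\subseteq E^+\cup E^-$ contain at least two edges of each of $E^+$ and $E^-$. Suppose $w\in\mathbf R^{J'}$ makes (1) valid for the tours with $Z(H)\subseteq J'$, and that the tight tours among them have vectors $z$ of rank $|J'|-1$. Then applying (2) to $J\setminus J'$, in any order, extends $w$ to an A2S lifting.*

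## 3 Switch Inequalities

The idea is to give each node an entry label and an exit label in an abelian group. Tours with matching labels become Euler circuits, and a sum in the group prevents them from being too cheap.

Let $\Omega=\mathbf Z_2\times\mathbf Z_2$, and let $\Sigma_0\subset\mathbf Z^k$ be a finite set containing $0$. The elements of
$$\Sigma=\Sigma_0+\Omega\subset\mathbf Z^k\oplus\Omega$$
are called *stations*. A *leg* is an ordered pair $(P,Q)$ of stations. Its *displacement* is $Q-P$. Its *boundary* is $\partial(P,Q)=[Q]-[P]$, where $[P]$ is the unit vector of $P$ in $\mathbf Z^\Sigma$. Legs whose boundaries sum to zero have total displacement zero.

A *rule* is an ordered pair $(\ell,\ell')$ of legs with the same nonzero displacement. Fix a list of rules that includes the *standard rules*
$$\big((P,P+\omega),\,(0,\omega)\big),\qquad P\in\Sigma,\quad \omega\in\Omega\setminus\{0\}.$$

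The set $V$ has a *root* $r$. Every other node $i$ carries a leg $(\alpha(i),\beta(i))$. These nodes are:

- a *gate* $g_P$ with leg $(P,P)$, for each station $P$;
- twenty *spokes* for each station $P\ne0$, ten with leg $(0,P)$ and ten with leg $(P,0)$;
- for each rule $(\ell,\ell')$, two nodes with leg $\ell$ and two with leg $\ell'$;
- for each rule $((P,Q),(P',Q'))$, four *switches*, each a pair of nodes $i,j$ with legs $(Q',P)$ and $(Q,P')$;
- any number of padding nodes with leg $(0,0)$.

An arc $(i,j)$ not incident with $r$ has leg $(\beta(i),\alpha(j))$. We give the same leg to the *passage* $i,r,j$ through the root. In a switch of the rule $(\ell,\ell')$, the *first* arc $(i,j)$ has leg $\ell$ and the *second* arc $(j,i)$ has leg $\ell'$. An arc with a leg of the form $(P,P)$ is *level*. Switch arcs are not level.

Define
$$c_{ij}=\begin{cases}-1&\text{on both arcs of each switch},\\ \ \ 0&\text{on level arcs and on the arcs }(r,g_P),\ (g_P,r),\\ \ \ 1&\text{on all other arcs, called jumps}.\end{cases}$$
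If $\tau$ is the number of switches, the *switch inequality* is
$$cx\ \ge\ c_0:=1-\tau. \tag{3}$$
Adding $1$ to every coefficient gives an equivalent inequality with coefficients in $\{0,1,2\}$.

### 3.1 Proof that switch inequalities are valid

Let $B$ be a set of arcs with at most one arc from each switch. Its *defect* $\operatorname{def}(B)$ is its number of jumps plus the number of switches from which it has no arc. Then
$$c(B)-c_0=\operatorname{def}(B)-1. \tag{4}$$

A *setting* $\sigma$ consists of one arc from each switch. Let $\partial\sigma$ be the sum of the boundaries of the legs of all nodes other than $r$ and all arcs of $\sigma$. A setting is *even* if it uses two first arcs and two second arcs for each rule. Any choice of arcs in two switches extends to an even setting.

An even setting has $\partial\sigma=0$. Indeed, gates, spokes and padding nodes contribute zero in total. For a rule $(\ell,\ell')$, the four single nodes, the switch nodes and the chosen arcs contribute $2$, $-4$ and $2$ times $\partial\ell+\partial\ell'$.

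*Turning* a switch from its first arc to its second adds $\partial\ell'-\partial\ell$ to $\partial\sigma$. It does not change the total displacement. Hence:

> (D) For every setting, the nodes and the arcs of the setting together have displacement zero.

**Theorem 1** *Inequality (3) is valid for $ATS(V)$.*

**Proof:** A tour of defect $0$ would consist of a setting, level arcs, and a passage $g_P,r,g_Q$ with $P\ne Q$. By (D), its legs would have total displacement $Q-P\ne0$. But the legs along a tour form a closed walk on $\Sigma$. So every tour has defect at least $1$, and (4) applies. □

### 3.2 Constructing tight tours

For a set $N$ of arcs avoiding $r$, let $\partial N$ be the sum of the boundaries of their legs.

**Lemma 4** *Let $\sigma$ be a setting, possibly with one arc removed, and let $N$ be a set of further arcs avoiding $r$. Suppose that $\sigma$, $N$ and a passage $p,r,q$ together form node-disjoint paths that leave a spoke of each nonzero station untouched. If*
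$$\partial\sigma+\partial N+\partial(\beta(p),\alpha(q))=0,$$
*then these paths can be completed to a directed tour by level arcs.*

**Proof:** Regard untouched nodes as paths too. Represent the path from $i$ to $j$ by an arc from $\alpha(i)$ to $\beta(j)$ in a multigraph on $\Sigma$. The displayed equation says that indegree equals outdegree at every station. The untouched spokes make the multigraph connected. An Euler circuit orders the paths so that consecutive ones are joined by level arcs. □

Every application below touches fewer than ten spokes of any one station, so the spoke condition always holds.

**Lemma 5** *Each jump lies in a tight tour that contains a setting and no other jump. For each switch, some tight tour has no jump and uses an arc of every switch except that one.*

**Proof:** We apply Lemma 4 in four cases.

Let $(i,j)$ be a jump with leg $(P,Q)$, where $i$ and $j$ are not both gates. Then $P\ne Q$, and $i,j$ do not form a switch. Take an even setting with no arc leaving $i$ or entering $j$. Use $N=\{(i,j)\}$ and the passage $g_Q,r,g_P$.

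For a jump $(g_P,g_Q)$, choose $\omega\in\Omega\setminus\{0,Q-P\}$. The stations $P,Q,P+\omega,Q+\omega$ are distinct. Starting from an even setting, turn a switch of the standard rule for $P,\omega$, and turn back a switch of the standard rule for $Q,\omega$. This gives
$$\partial\sigma=\partial(Q,Q+\omega)-\partial(P,P+\omega).$$
Use $N=\{(g_P,g_Q)\}$ and the passage $g_{Q+\omega},r,g_{P+\omega}$.

For a jump $(r,j)$, use an even setting with no arc entering $j$, and the passage $g_{\alpha(j)},r,j$. Jumps $(i,r)$ are symmetric.

Finally, remove the arc of the given switch from an even setting. If that arc has leg $(P,Q)$, use the passage $g_P,r,g_Q$. □

### 3.3 Proof that switch inequalities are facets

**Theorem 2** *Inequality (3) defines a facet of $ATS(V)$.*

**Proof:** A tour with two jumps is not tight, so the face is proper. Let $\pi x=\pi_0$ hold for all tight tours. We subtract degree equations until it becomes a multiple of $cx=c_0$.

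*Level arcs.* Fix a station $P$ and write $g=g_P$. For an arc $(i,j)$ with leg $(P,P)$ and $i,j\ne g$, put
$$\kappa(i,j)=\pi_{ig}+\pi_{gj}-\pi_{ij}.$$
Let $(i',j')$ be another such arc, joining two spokes different from $i$ and $j$. Choose a station $R\ne P$ and a further spoke $s$ with $\alpha(s)=R$.

Apply Lemma 4 with $N=\{(i,j),(i',g),(g,j')\}$, the passage $g_R,r,s$, and an even setting with no arc leaving $i$ or entering $j$. The tour obtained is tight. It stays tight when $g$ is moved between $i$ and $j$. Hence $\kappa(i,j)=\kappa(i',j')$.

Any two arcs $(i,j)$ admit a common choice of $(i',j')$, so $\kappa$ is constant at $P$. Thus $\pi_{ij}=\lambda_i+\mu_j$ on all arcs with leg $(P,P)$, where
$$\lambda_i=\pi_{ig},\quad \mu_j=\pi_{gj}-\kappa\quad(i,j\ne g),\qquad \lambda_g=\kappa,\quad\mu_g=0.$$
Each node has one entry station and one exit station, so these definitions do not conflict as $P$ varies. Subtracting degree equations, we may assume that $\pi=0$ on all level arcs.

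*Root arcs and switch arcs.* Sum the indegree equations of the nodes with $\alpha=P$, and subtract the outdegree equations of the nodes with $\beta=P$. The result vanishes on level arcs. On $(r,g_Q)$ it has coefficient $1$ if $Q=P$ and $0$ otherwise. So we may also assume that $\pi_{rg_P}=0$ for all $P$. Put $t_P=\pi_{g_Pr}$.

For any stations $X\ne Y$ there is a jump $h$ between two spokes with leg $(X,Y)$. Lemma 4, with the passage $g_S,r,g_R$, shows that
$$\pi_h+\pi(\sigma)+t_S=\pi_0\quad\text{whenever}\quad\partial\sigma+\partial(X,Y)=\partial(R,S),\ R\ne S. \tag{5}$$
In particular, $\pi(\sigma)$ has one value $\pi^*$ on all even settings, and $\pi_h+\pi^*+t_Y=\pi_0$.

Consider a switch of a rule $((P,Q),(P',Q'))$. Let $\delta$ be the coefficient of its second arc minus that of its first. Turning it in an even setting that uses its first arc gives
$$\pi(\sigma)=\pi^*+\delta,\qquad\partial\sigma=\partial(P',Q')-\partial(P,Q).$$
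Use (5) with $(X,Y)=(P,Q)$ and $(R,S)=(P',Q')$. This yields
$$\delta+t_{Q'}=t_Q. \tag{6}$$
If $P\ne P'$, we may also use $(X,Y)=(P,P')$ and $(R,S)=(Q,Q')$. This yields $\delta+t_{Q'}=t_{P'}$, and therefore $t_Q=t_{P'}$.

For the standard rules, the last equation reads $t_{P+\omega}=t_0$ whenever $P\ne0$ and $\omega\ne0$. Every station has this form $P+\omega$, so all $t_P$ are equal. The indegree equation of $r$ lets us make them zero. By (6), the two arcs of each switch now have the same coefficient.

*Conclusion.* Put $\theta=\pi_0-\pi^*$. By Lemma 5, every jump has coefficient $\theta$ and every switch arc has coefficient $-\theta$. Thus $\pi=\theta c$ and $\pi_0=\theta c_0$. □

## 4 STSP Analogues of One Switch Inequality

### 4.1 The inequality $U_m$

Let $m\ge5$, and let $u,a_1,\dots,a_m,v_1,\dots,v_{2m},o$ be a basis of $\mathbf Z^{3m+2}$. Put $s_{2i-1}=s_{2i}=a_i+u$. Define $W_0=o$ and, for $1\le h\le2m$,
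$$W_h=W_{h-1}+v_h,\qquad W_{2m+h}=W_{2m+h-1}+s_h-v_h.$$
Then
$$\Theta:=W_{4m}-W_0=2mu+2(a_1+\dots+a_m).$$

Let $\Sigma_0$ consist of the *core* points $0,u,2u,a_i,a_i+u$, all points $v_h$, and $W_0,\dots,W_{4m}$. Besides the standard rules, take
$$\big((0,u),(a_i,a_i+u)\big),\qquad\big((u,2u),(a_i,a_i+u)\big)\qquad(1\le i\le m), \tag{7}$$
$$\big((W_{h-1},W_h),(0,v_h)\big),\qquad\big((W_{2m+h-1},W_{2m+h}),(v_h,s_h)\big)\qquad(1\le h\le2m). \tag{8}$$
Let $U_m$ be the resulting switch inequality, in the form (3). There are $O(m)$ stations and rules, so without padding it has $O(m)$ nodes. Everything below also holds with padding.

Select the following distinct spokes: $\xi_0,\eta_0$ with leg $(0,u)$; and, for $1\le i\le m$, two spokes $\xi_i,\eta_i$ with leg $(0,a_i+u)$ and one spoke $\zeta_i$ with leg $(a_i,0)$.

Let $K_m$ be the complete graph on $\{1,\dots,m\}$. The set $J'$ consists of these edges:

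- for each edge $ij$ of $K_m$, the set $E_{ij}$ of four edges between $\{\xi_i^+,\eta_i^+\}$ and $\{\xi_j^+,\eta_j^+\}$;
- for each edge $ij$ of $K_m$, the edge $f_{ij}=\{\zeta_i^-,\zeta_j^-\}$;
- the edges $f_1=\{\xi_0^-,\eta_0^-\}$ and $f_i=\{\xi_i^-,\eta_i^-\}$ for $2\le i\le m$.

A *$J'$-tour* is a tour $H$ with $Z(H)\subseteq J'$. It contains all twin edges, and so at most one arc of each switch. Its defect is that of $A(H)$. By (4), inequality (1) for such a tour reads
$$w(Z(H))+\operatorname{def}(H)\ \ge\ 1. \tag{9}$$

A subset of $J'$ *represents* a Hamilton cycle $C$ of $K_m$ if it consists of $f_1,\dots,f_m$ and pairwise disjoint edges, one from $E_{ij}$ for each $ij\in C$. Every $C$ is represented: orient it and take $\{\eta_i^+,\xi_j^+\}$ for each arc $(i,j)$.

**Lemma 6**

- *(a) A set equals $Z(H)$ for a $J'$-tour of defect $0$ if and only if it is a pair $\{e,f_{ij}\}$ with $e\in E_{ij}$, or it represents a Hamilton cycle of $K_m$.*
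- *(b) For all $e\in J'\cap E^+$ and $f\in J'\cap E^-$, some $J'$-tour of defect $1$ has $Z(H)=\{e,f\}$.*

**Proof:** *Necessity in (a).* Let $H$ have defect $0$. By Theorem 1, $Z(H)$ is nonempty. It has the same number $\nu\ge1$ of edges in $E^+$ and in $E^-$.

The arcs $A(H)$ partition $V$ into directed paths. A node $i$ ends a path exactly when $i^+$ lies on an edge of $Z(H)$, and starts one exactly when $i^-$ does. The root lies in a passage $g_P,r,g_Q$ with $P\ne Q$.

By (D), the sum of $\beta$ over the last nodes, minus the sum of $\alpha$ over the first nodes, is $Q-P$. That is,
$$Q-P=2\nu u+\sum_{i=1}^m(d_i^+-d_i^-)\,a_i. \tag{10}$$
Here $d_i^+\le2$ counts the edges of $Z(H)$ at $\xi_i^+$ and $\eta_i^+$, and $d_i^-\le1$ counts those at $\zeta_i^-$.

By (10), $P$ and $Q$ have the same component in $\Omega$, which we discard. They also agree in the coordinates $o,v_1,\dots,v_{2m}$. The $v$-support of each $W_t$ is an initial or a final segment of $\{1,\dots,2m\}$, and only $W_0$ and $W_{4m}$ have equal supports. So either $P$ and $Q$ are both core points, or they are $W_0$ and $W_{4m}$.

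In the first case, the $u$-coordinate forces $Q-P$ to be $2u$ or $2u-a_i$. The $a$-coordinates in (10) have an even sum, so $Q-P=2u$. Then $\nu=1$ and $d^+=d^-$, which gives $Z(H)=\{e,f_{ij}\}$ with $e\in E_{ij}$.

In the second case $Q-P=\Theta$. Then $\nu=m$, and $d_i^+=2$ and $d_i^-=0$ for all $i$. So the edges in $E^-$ are $f_1,\dots,f_m$, and those in $E^+$ project to a 2-regular multigraph on $\{1,\dots,m\}$. A cycle of this multigraph avoiding $1$ would form a subtour of $H$, together with the corresponding twin edges and edges $f_i$. Hence the multigraph is a Hamilton cycle.

*Sufficiency in (a).* Let $e=\{p^+,q^+\}$ with $p\in\{\xi_i,\eta_i\}$ and $q\in\{\xi_j,\eta_j\}$. Put $N=\{(p,\zeta_i),(q,\zeta_j)\}$. In an even setting, turn one switch of the first rule (7) for $i$ and one of the second rule (7) for $j$. Then
$$\partial\sigma+\partial N=-\partial(0,2u).$$
Apply Lemma 4 with the passage $g_0,r,g_{2u}$, and cross the two arcs of $N$. The result has defect $0$ and $Z(H)=\{e,f_{ij}\}$.

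Now let $Z$ represent a Hamilton cycle. Let $N$ consist of the arc $(\eta_1,\eta_0)$ and the path
$$\xi_1,\ \xi_2,\eta_2,\ \dots,\ \xi_m,\eta_m,\ \xi_0.$$
The legs of these arcs are $(s_h,0)$ for $1\le h\le2m$. In an even setting, turn one switch of each rule (8). Then
$$\partial\sigma+\partial N=-\partial(W_0,W_{4m}).$$
Apply Lemma 4 with the passage $g_{W_0},r,g_{W_{4m}}$.

Deleting $N$ from this directed tour leaves a path from $\xi_0$ to $\eta_1$, a path from $\eta_0$ to $\xi_1$, and the isolated nodes $\xi_i,\eta_i$ for $i\ge2$. In the undirected graph, $f_1$ joins the two paths into one path between $\xi_1^+$ and $\eta_1^+$. The edges of $Z\setminus\{f_1\}$, with the twin edges of the isolated nodes, form a second path between the same ends through all remaining nodes. The union is the required tour.

*Part (b).* We have $f\ne\bar e$. As in Lemma 2(a), choose two arcs whose crossing produces $e$ and $f$, and let their legs be $(P,Q)$ and $(P',Q')$. Here $P$ and $P'$ have $u$-coordinate $1$, while $Q$ and $Q'$ have $u$-coordinate $0$.

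Let $N$ consist of these two arcs and a jump with leg $(Q',P')$ between two further spokes. Apply Lemma 4 with an even setting and the passage $g_Q,r,g_P$. After the first two arcs are crossed, exactly one jump remains. □

### 4.2 Proof that all nontrivial STS facets appear

Consider the blocking polyhedron
$$B_m=\{b\in\mathbf R^{E(K_m)}:\ b\ge0,\ \ b(C)\ge1\text{ for every Hamilton cycle }C\}.$$
For $b\in B_m$ with $b\le1$, define $w^b\in\mathbf R^{J'}$ by
$$w^b_e=b_{ij}\quad(e\in E_{ij}),\qquad w^b_{f_{ij}}=1-b_{ij},\qquad w^b_{f_i}=0. \tag{11}$$
This vector is nonnegative, so (9) holds for $J'$-tours of positive defect. By Lemma 6(a), it holds for those of defect $0$ as well.

**Theorem 3** *For each vertex $b$ of $B_m$, the vector $w^b$ extends to an A2S lifting of $U_m$. Different vertices give different facets. Each facet of the STS polytope of $K_m$, other than a nonnegativity facet, is defined by $bx\ge1$ for such a vertex. Its coefficients thus appear in a lifting of $U_m$ on the nodes $\xi_1^+,\dots,\xi_m^+$.*

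**Proof:** Let $b$ be a vertex. Then $b\le1$, since a larger coordinate would occur in no tight constraint. Also, $b$ has a zero coordinate. Indeed, the difference of the incidence vectors of two stars is orthogonal to every Hamilton cycle, so the cycle constraints alone do not have full rank.

We verify the rank condition of Lemma 3. Let $\gamma\in\mathbf R^{J'}$ satisfy $\gamma(Z(H))=0$ for all tight $J'$-tours. Shift $\gamma$ so that $\gamma_{f_1}=0$. We must show that $\gamma=0$.

The tours of defect $0$ with $Z(H)=\{e,f_{ij}\}$ are all tight. So $\gamma$ has a constant value $\gamma_{ij}$ on $E_{ij}$, and $\gamma_{f_{ij}}=-\gamma_{ij}$.

If $b_{ij}=0$, Lemma 6(b) gives tight tours with $Z(H)=\{e,f_l\}$ for every $e\in E_{ij}$ and every $l$. Taking $l=1$ gives $\gamma_{ij}=0$, and then all $\gamma_{f_l}$ vanish. Such a pair $ij$ exists.

Finally, if $b(C)=1$, a tour of defect $0$ representing $C$ is tight. Hence $\sum_{ij\in C}\gamma_{ij}=0$.

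The vector $(\gamma_{ij})$ is therefore orthogonal to all constraints of $B_m$ that are tight at $b$. Since $b$ is a vertex, $\gamma=0$, and Lemma 3 applies. As $w^b_{f_1}=0$ for every $b$, Lemma 1 shows that different vertices give different facets.

Now let $\Phi$ be a facet as in the statement. By adding a multiple of $x(E(K_m))=m$ and scaling, write it as $b'x\ge1$ with $b'\ge0$. Then $b'\in B_m$, so $b'$ is a convex combination of vertices $b^t$, with positive weights, plus a vector $\rho\ge0$.

Each tour $C$ in $\Phi$ has $b^t(C)=1$ for all $t$ and $\rho(C)=0$. Every edge lies on such a tour, so $\rho=0$. Since $b'x\ge1$ is not tight for all tours, neither is some $b^tx\ge1$. That inequality defines $\Phi$. □

The lifted facet also implies the inequality that it contains. The $J'$-tours of defect $0$ that use $f_1$ are the vertices of a face of $STS(V^+\cup V^-)$. By Lemma 6(a), the map $x_{ij}=y(E_{ij})$ sends this face onto the STS polytope of $K_m$. On this face, (9) is exactly $bx\ge1$.

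### 4.3 What the sequential procedure reaches

Sequential liftings of $U_m$ are integral, so they miss $w^b$ whenever $b$ is fractional. They are nevertheless numerous.

**Theorem 4** *Lifting sequences with $E^0$ last produce at least $2^{\binom{m-1}{2}}-1$ distinct STS facets from $U_m$. Given $U_m$ and such a sequence, computing the lifting is NP-hard.*

**Proof:** Let $G$ be a graph on $\{1,\dots,m\}$ with at least one edge. Order $J$ in the following groups, using any order within a group:

1. $f_1$;
2. the edges of $E_{ij}$ for $ij\in G$;
3. $f_2,\dots,f_m$, and $f_{ij}$ for $ij\notin G$;
4. the rest of $J'$;
5. the rest of $E^+\cup E^-$;
6. $E^0$.

By Lemmas 6(b) and 2, the tours required in (2) exist.

Suppose $G$ is not Hamiltonian, and let $b$ be the incidence vector of its complement. Then $b\in B_m$. The vector $w^b$ equals $0$ on groups 1–3 and $1$ on group 4.

We show by induction that the sequence produces $w^b$ on $J'$. Since $w^b$ satisfies (9), the value (2) is at most $w^b_e$. For equality, we need a tight tour for which $Z(H)$ consists of $e$ and one earlier edge. Lemma 6(b) provides it in groups 2 and 3. The pairs of Lemma 6(a) provide it in group 4.

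By Lemma 1, different non-Hamiltonian graphs give different facets. The graphs with at least one edge in which node $m$ is isolated give the stated count.

If $G$ is Hamiltonian, then by Lemma 6(a) some tour of defect $0$ has $Z(H)$ contained in groups 1–3. By (9), the coefficients of these groups cannot all vanish. So they all vanish exactly when $G$ is not Hamiltonian. Since Hamiltonicity is NP-complete [8], the second claim follows. □

## 5 Bounds on the Coefficients in A2S Lifting

We return to an arbitrary facet $cx\ge c_0$ of $ATS(V)$, with $n\ge5$.

**Theorem 5** *If $0\le c_{ij}\le K$ for all arcs, then every A2S lifting, sequential or not, can be shifted so that $|w_e|\le40K$ for all $e\in J$.*

**Proof:** Write $w_i$ and $z_i$ for the entries at the twin edge of $i$. Give each arc the length $c_{ij}$, each $e\in E^+\cup E^-$ the length $w_e$, and each twin edge the length $-w_i$. The tight tours of (1) are exactly the shortest tours.

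Validity and Lemma 2 give, for $e=\{s^+,t^+\}$ and $f\in E^-\setminus\{\bar e\}$,
$$w_e+w_f\ge-6K,\qquad w_i\ge-2K,\qquad w_e+w_{\bar e}+w_s\ge-K. \tag{12}$$
In particular, every edge between $V^+$ and $V^-$ has length at most $2K$.

We use two kinds of 2-interchange. The first replaces edges $e\in E^+$ and $f\in E^-$ of a tour by two edges between $V^+$ and $V^-$. It shows that
$$w_e+w_f\le4K\quad\text{if $e\in E^+$ and $f\in E^-$ lie on a common tight tour.} \tag{13}$$
The second *inserts* a missing twin edge $\{i^+,i^-\}$. If $p$ and $q$ are the successors of $i^+$ and $i^-$, it replaces $i^+p$ and $i^-q$ by $i^+i^-$ and $pq$. It never removes a twin edge.

*Claim: $w_e+w_{\bar e}\ge-18K$ for each $e=\{s^+,t^+\}$.*

Suppose that $L:=-(w_e+w_{\bar e})>18K$. For $e'\in E^+\setminus\{e\}$ and $f'\in E^-\setminus\{\bar e\}$, (12) gives
$$w_{e'}+w_{f'}=(w_{e'}+w_{\bar e})+(w_e+w_{f'})+L>4K.$$
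By (13), no tight tour contains both $e'$ and $f'$. So a tight tour $H$ contains either no edge of $E^+\cup E^-$, or exactly one pair of such edges, and that pair includes $e$ or $\bar e$.

Let $\mu$ be the number of the twin edges of $s$ and $t$ that are missing from $H$. By (12), these two edges have length at most $K-L$. Remove the pair, if there is one, by the first interchange. Then insert whichever of the two twin edges are still missing.

These steps add at most six edges, all between $V^+$ and $V^-$, of total length at most $12K-\mu L$. Apart from the pair, all removed edges have nonnegative length. There are two cases.

- If $H$ does not contain both $e$ and $\bar e$, the length changes by at most $18K-\mu L$. Since $H$ is shortest, $\mu=0$.
- If $H$ contains both, the change is at most $12K+L-\mu L$, so $\mu\le1$. Also $\mu\ge1$, since otherwise $H$ contains a 4-cycle.

Consequently, every tight tour satisfies
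$$z_s+z_t=z_e+z_{\bar e}-z(E^-).$$
This equation is independent of $z(E^+)=z(E^-)$, which contradicts Lemma 1. The claim is proved.

We now have $w_e+w_f\ge-18K$ for all $e\in E^+$ and $f\in E^-$. Shift $w$ so that its minimum on $E^+$ is $0$. By Lemma 1, each edge of $J$ belongs to $Z(H)$ for some tight tour $H$. Together with (13), this yields
$$0\le w_e\le22K\quad(e\in E^+),\qquad-18K\le w_f\le4K\quad(f\in E^-).$$

Finally, insert $\{i^+,i^-\}$ into a tight tour that misses it. The removed edges have lengths at least $0$ and $-18K$. The added edges have lengths $-w_i$ and at most $22K$. The tour cannot become shorter, so $w_i\le40K$. The lower bound on $w_i$ is in (12). □

**Theorem 6** *Fix an integer $K\ge2$. Among facet-defining inequalities of the $n$-node ATS polytope with coefficients in $\{0,1,\dots,K\}$, the largest number of STS facets obtainable from one inequality by sequential A2S lifting is $2^{\Theta(n^2)}$. The same holds when facets are counted up to relabeling of the nodes.*

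**Proof:** Sequential liftings are integral, and the shift in Theorem 5 preserves integrality. So there are at most $(80K+1)^{n^2}$ resulting facets.

For the lower bound, take the largest $m$ for which $U_m$ has at most $n$ nodes, and add padding nodes to reach $n$. Then $m=\Omega(n)$, and Theorem 4 gives $2^{\Omega(n^2)}$ facets. Dividing by $(2n)!$ does not change this estimate. □

For ATS facets with unrestricted coefficients, the largest number of sequential liftings lies between $2^{\Omega(n^2)}$ and the number $(n^2)!$ of sequences. We do not close this gap.

## References

[1] Balas, E., R. Carr, M. Fischetti and N. Simonetti. "New Facets of the STS Polytope Generated from Known Facets of the ATS Polytope." *Discrete Optimization 3*, 2006, 3–19.

[2] Balas, E. and M. Fischetti. "Lifted Cycle Inequalities for the Asymmetric Traveling Salesman Problem." *Mathematics of Operations Research 24*, 1999, 273–292.

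[3] Balas, E. and E. Zemel. "Lifting and Complementing Yields All the Facets of Positive Zero-One Programming Polytopes." In R.W. Cottle et al. (editors), *Mathematical Programming (Rio de Janeiro, 1981)*, 1984, 13–24.

[4] Billera, L.J. and A. Sarangarajan. "All 0-1 Polytopes are Traveling Salesman Polytopes." *Combinatorica 16*, 1996, 175–188.

[5] Fulkerson, D.R. "Blocking and Anti-Blocking Pairs of Polyhedra." *Mathematical Programming 1*, 1971, 168–194.

[6] Gomory, R.E. "Some Polyhedra Related to Combinatorial Problems." *Linear Algebra and its Applications 2*, 1969, 451–558.

[7] Grötschel, M. and M.W. Padberg. "Polyhedral Theory." In E.L. Lawler et al. (editors), *The Traveling Salesman Problem*. Wiley, 1985, 251–305.

[8] Karp, R.M. "Reducibility Among Combinatorial Problems." In R.E. Miller and J.W. Thatcher (editors), *Complexity of Computer Computations*. Plenum Press, 1972, 85–103.

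[9] Naddef, D. and G. Rinaldi. "The Graphical Relaxation: A New Framework for the Symmetric Traveling Salesman Polytope." *Mathematical Programming 58*, 1993, 53–88.

[10] Padberg, M.W. "On the Facial Structure of Set Packing Polyhedra." *Mathematical Programming 5*, 1973, 199–215.

[11] Papadimitriou, C.H. and D. Wolfe. "The Complexity of Facets Resolved." *Journal of Computer and System Sciences 37*, 1988, 2–13.

[12] Theis, D.O. "On the Facial Structure of Symmetric and Graphical Traveling Salesman Polyhedra." arXiv:0712.1269.

[13] Zemel, E. "Lifting the Facets of Zero-One Polytopes." *Mathematical Programming 15*, 1978, 268–277.
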